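\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}

\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dev}{dev}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\Fr}{\mathrm{F}}

\title{Linear feedback and orthogonal initial weights allow\\ finite-time dendritic backpropagation\\ with a bounded number of random interneurons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\normalsize
Dendritic theories of credit assignment hold that lateral inhibition removes the predictable part of top-down input and leaves an error signal in the apical dendrite. The standard circuit uses one precisely wired interneuron for every pyramidal cell of the next area, which is hard to reconcile with cortical anatomy. Here we prove that a modified circuit does without this copy. We assume that feedback is linear in the presynaptic potential, that the initial weights above the first layer are orthogonal or zero and are mirrored by the feedback weights, and that learning rates are matched. Given weak nudging and fast dendrites, $O(\varepsilon^{-4})$ randomly wired interneurons per area then suffice to follow error backpropagation, with each cell's error clipped at a fixed level, to accuracy $\varepsilon$ over a fixed learning horizon. This number depends on the depth, the horizon, the clipping level and the initial weight norms. It does not depend on the number of pyramidal cells, the input dimension or the number of stimuli. The result covers deep nonlinear networks that learn features, with all plasticity rules local and permanently active. Conversely, for Gaussian activity and dense orthogonal weights, nonlinear feedback lets $m$ interneurons recover little more than a fraction $m/n$ of a weak error carried by $n$ pyramidal cells, however they are wired. Linear feedback with generic Gaussian weights also needs of order $n$ interneurons.
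\end{abstract}

\section*{Introduction}

A tennis player who misjudges a serve may have to adjust synapses that lie many areas away from the muscles that missed the ball. Artificial networks solve the corresponding problem with the backpropagation of errors (backprop; Rumelhart et al., 1986), which supplies each unit with its own error. Whether cortex can compute such errors with the cells and connections that it has is a central question in the theory of learning.

Sacramento et al.\ (2018a,b) proposed an influential answer. In their circuit a pyramidal cell transmits its bottom-up response, slightly displaced by an error. Interneurons in the area below predict the undisplaced response and subtract it from the feedback, so that apical dendrites are left with the error alone. Learning needs no separate phases. The authors showed that the weight changes approximate backprop when feedback is weak and symmetric and the lateral weights are ideally set. They left open the analysis of the system in which lateral and forward weights learn together.

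The proposal has an anatomical cost. Each pyramidal cell needs a private interneuron in the area below, which receives its teaching signal and duplicates its input weights. This pairing is a recognized weakness of the model (Whittington and Bogacz, 2019). The somatostatin-expressing (SST) cells cast in this role make up only a few percent of cortical neurons (Tremblay et al., 2016), and their connections are dense and largely unspecific (Fino and Yuste, 2011). Later versions of the circuit have dealt with slow membranes, weight transport and the specificity of the teaching input (Haider et al., 2021; Max et al., 2024; Senn et al., 2024), but their interneurons still have to span the feedback that they cancel.

Here we show that this requirement can be removed when feedback is linear in the presynaptic potential. The change that learning produces in the feedback is then a sum of past apical errors, weighted by the similarity between past and present activity. Inhibitory plasticity builds the same sum, weighted by the similarity between interneuron activities. The interneurons therefore need only preserve similarities, and a small random population does so.

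We first describe this mechanism for a single pair of areas. We then prove that the complete coupled system, started from orthogonal weights with matched learning rates, follows clipped backprop over any fixed horizon with a number of interneurons that is independent of network width. Next we give lower bounds, for Gaussian activity, which show that neither linear feedback nor the condition on the initial weights can simply be dropped. Finally, we show that local rules driven by spontaneous activity produce the required initial state between areas of nondecreasing size.

\section*{Results}

The network has an input area $0$, hidden areas $1,\dots,N-1$ and an output area $N$. Area $k$ contains $n_k$ pyramidal cells, and each hidden area contains two populations of $m$ interneurons. Inner products are averages over cells, so that $|r|$ is a root mean square. We write $W^*$ for the adjoint of $W$, which is its transpose up to a ratio of area sizes, and $c\otimes r$ for the map $v\mapsto\ip{r}{v}c$. The model is specified in the Methods, and all proofs are in the Supplementary information (SI).

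\subsection*{Random interneurons learn to cancel what the next area learns}

Consider a hidden area with rates $r$ and the area above it. The upper somatic potentials are $u=Wr+\beta c$, where $c$ is the current from the apical dendrites (or from the teacher) and $\beta$ is the nudging strength. The basal synapses learn to predict the soma, which gives $\dot W=c\otimes r$ with $W(0)=W^0$. Linear feedback through fixed weights $B$ therefore delivers
\begin{equation}\label{eq:three}
 Bu(t)=\beta Bc(t)+BW^0r(t)+\int_0^t\ip{r(s)}{r(t)}\,Bc(s)\,ds .
\end{equation}
The first term is the error that the lower area needs. If $BW^0$ is diagonal, the second term is a multiple of each cell's own rate, and the cell can subtract it without help. This is the case when $W^0$ has orthogonal columns and $B=(W^0)^*$. The third term is the trace of learning. It becomes of order one, and would swamp the error if it were not removed.

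To remove it we use $m$ interneurons, which we call SST cells, with activities $z=\Omega r$. The matrix $\Omega$ is random and fixed, and these cells receive no top-down input. Their output weights $Q$ follow the rule of Sacramento et al.\ (2018a) that drives the distal apical potential $b$ towards rest, $\beta\dot Q=b\otimes z$. The inhibition is thus
\begin{equation}\label{eq:inh}
 Q(t)z(t)=\int_0^t\ip{z(s)}{z(t)}\,\frac{b(s)}{\beta}\,ds .
\end{equation}
If the dendrite has so far carried the correct signal $b=\beta Bc$, the integrals in Eqs.~\ref{eq:three} and \ref{eq:inh} differ only in their inner products. A random projection nearly preserves these (Johnson and Lindenstrauss, 1984). Inhibitory plasticity removes the error from the dendrite at the rate at which plasticity in the upper area puts it back.

This gives $Bc$, whereas backprop calls for $W^*c$. A second population of $m$ cells, which we call VIP cells after the vasoactive intestinal peptide-expressing class, supplies the difference. They receive dense random top-down input and learn to predict it from lateral input, so that their activity is a random projection of $c$. Hebbian plasticity at their outputs then builds up an approximation of $(W-W^0)^*c$, again because inner products are preserved. The total apical potential $a$ should thus satisfy
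\[
 a/\beta\approx Gc,\qquad G=B+(W-W^0)^* ,
\]
and $G=W^*$ at all times if $B=(W^0)^*$.

If $r$ and $c$ are prescribed independently of the wiring, with $|r|,|c|,\|B\|,\beta\le1$, the expected squared error of this approximation, averaged over $[0,T]$, is at most $4T^2/(\beta^2m)$ (Eq.~\ref{eq:open}). The numbers of pyramidal cells do not appear.

\subsection*{The coupled circuit follows backprop with a width-independent number of interneurons}

In the intact network, activity is not independent of the wiring. The interneurons shape the errors, the errors shape the weights, and the weights determine what the interneurons see next. Moreover, $\Omega$ maps all but $m$ dimensions to zero and stretches some directions by about $\sqrt{n_k/m}$. A direct perturbation argument would therefore deteriorate as the network grows. Our main result is that the circuit works nonetheless.

A \emph{task} is a sequence of $J$ input--target pairs presented during $[0,T]$. We allow a family $\mathcal T$ of tasks, whose size is measured by a number $w\ge1$ (Methods). For a single task $w=1$, whatever its stimuli. We compare the circuit with the reference rule in Eq.~\ref{eq:ref}, which propagates errors $d_k$ through the matrices $G_k$ and clips each cell's error at a level $A$. When $B_k=(W_{k+1}^0)^*$, this rule is backprop with clipped errors. The time constant of the apical currents is $\tau>0$.

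\begin{theorem}\label{thm:main}
Consider the circuit of Eqs.~\ref{eq:soma}--\ref{eq:plast}, with linear feedback and matched learning rates, started in the state of Eq.~\ref{eq:init}. Thus $B_kW^0_{k+1}$ is diagonal and $\|W^0_k\|,\|B_k\|\le L$. There is a constant $C$, depending only on $N$, $T$, $A$ and $L$, with the following property. Let $0<\delta<1$, $0<\beta\le1/C$ and
\[
 m\ \ge\ \beta^{-4}\bigl(w^2+\log(1/\delta)\bigr).
\]
With probability at least $1-\delta$ over the random wiring, the following hold for every task in $\mathcal T$.
\begin{enumerate}
\item[(i)] In every hidden area the apical potential transmits the error of the next area:
\[
 \Bigl(\int_0^T|a_k/\beta-G_kc_{k+1}|^2\,dt\Bigr)^{1/2}\le C\beta .
\]
\item[(ii)] In every area the currents match the reference errors, computed at the circuit's own weights:
\[
 \int_0^T|c_k-d_k|\,dt\le C(\beta+\tau J).
\]
\item[(iii)] In every area the weights follow the reference trajectory:
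\[
 \sup_{t\le T}\|W_k(t)-W^{\rm ref}_k(t)\|_\HS\le C(\beta+\tau J).
\]
\end{enumerate}
\end{theorem}

The term $\tau J$ is small when the dendrites are fast compared with the duration of a presentation. Taking $\beta$ and $\tau J$ of order $\varepsilon$, we obtain accuracy $\varepsilon$ on any given task, at fixed confidence, with $O(\varepsilon^{-4})$ interneurons per area. The learned feedforward maps then agree to within $O(\varepsilon)$ on every input with $|x|\le1$, including inputs that were never shown. No assumption is made about the statistics of the stimuli.

If inputs and targets are each drawn from a fixed repertoire of $p$ patterns, then $w^2\le4\log(2p)$. A single random wiring with $O(\varepsilon^{-4}\log 2p)$ interneurons therefore works for all assignments of targets and all orders of presentation at once, even if these are chosen with knowledge of the wiring.

The theorem is stated in the scaling in which wide networks learn features (Yang and Hu, 2021). A weight change of order one in the norm of (iii) can move the potential of a typical hidden cell by order one. The weights need not stay close to their initial values, and they need not stay orthogonal.

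Three initial states illustrate the hypothesis. In each of them the input weights $W_1^0$ are restricted only in norm.
\begin{itemize}
\item With arbitrary isometric hidden weights, a zero readout and $B_k=(W^0_{k+1})^*$, the circuit follows clipped backprop. It follows ordinary backprop whenever the latter keeps single-cell errors below $A$.
\item Suppose in addition that the rows of $B_k$ have absolute sums at most $L$, as for topographic (identity) connections, and that $\phi$ and the target components are bounded by one. For a suitable $A=A(N,T,L)$ the reference rule then never clips (SI), and the circuit follows exact gradient descent.
\item With $W^0_k=0$ for $k\ge2$, the feedback weights may be any matrices of norm at most $L$. The circuit then follows the rule of Kolen and Pollack (1994), with clipping and without weight decay.
\end{itemize}

The proof considers all the activity that the network could produce if its interneurons made arbitrary errors of limited size in measuring similarity. This set is defined without reference to the wiring. We show that its Gaussian width, a measure of how many random projections are needed to represent a set, is bounded independently of the size of the network. Random wiring is therefore accurate on the whole set, and this accuracy in turn keeps the circuit inside the set.

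\subsection*{Nonlinear feedback or generic weights require many interneurons}

We next ask whether a better designed inhibitory network could dispense with our assumptions. Take two areas of $n$ cells. Let $r$ and $c$ have independent standard normal components, let $u=Wr+\beta c$, and allow any apical potential of the form
\begin{equation}\label{eq:general}
 a=B\psi(u)-\Gamma(r)-Qz .
\end{equation}
Here $\psi$ is the transfer function of the feedback pathway, and $\Gamma(r)_i=\Gamma_i(r_i)$ is any square-integrable function of a cell's own rate. The matrix $B$ and the $n\times m$ matrix $Q$ are arbitrary but fixed during the presentation. The activities $z$ of the $m$ interneurons, of all types together, may be \emph{any} square-integrable function of $r$ and $c$. The desired signal is $d=W^{\!\top}(h(Wr)\odot c)$, where $\odot$ is the componentwise product and $h$ is a bounded gain that is not almost everywhere zero. Our circuit has $h=1$, and that of Sacramento et al.\ has $h=\psi'$. The relative error is
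\[
 \mathcal E=\E|a/\beta-d|^2\big/\E|d|^2 .
\]

\begin{theorem}\label{thm:lower}
In this Gaussian setting the following bounds hold for all $B$, $\Gamma$, $Q$ and $z$.

(a) Let $W$ be orthogonal, let $\nu=\sum_{ij}W_{ij}^4$, and let $\psi$ be $1$-Lipschitz. Let $\sigma^2$ be the squared distance, in $L^2$ of the standard normal law, from the function $v\mapsto\E\psi(v+\beta c_1)$ to the affine functions. Then
\[
 \mathcal E\ \ge\ \frac{\sigma^2}{\sigma^2+2\beta^2}\Bigl(1-\frac{m+2\nu}{n}\Bigr).
\]

(b) Let $\psi(u)=u$ and $h=1$, and let $W\neq0$ be arbitrary. Then
\[
 \mathcal E\ \ge\ \frac{\frac14\sum_{i\ne j}(W^{\!\top}W)_{ij}^2-m\|W\|^4}{(\beta^2+\|W\|^2)\sum_{ij}W_{ij}^2}.
\]
\end{theorem}

A uniformly random orthogonal matrix has $\E\nu<3$. If $\psi$ is not affine, $\sigma^2$ has a positive limit as $\beta\to0$, so the bound in (a) tends to $1-(m+2\nu)/n$. For smooth $\psi$ and $h=\psi'$ this is sharp up to the term $2\nu/n$. Indeed, keeping the feedback of only $m$ cells and giving each a private interneuron yields $\mathcal E\to1-m/n$. In this setting, therefore, the one-to-one circuit is essentially optimal for nonlinear feedback.

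For independent Gaussian weights of variance $1/n$, both sums in (b) are asymptotic to $n$, and $\|W\|\to2$. If $m/n\to0$ and $\beta\le1$, then $\mathcal E\ge1/20-o(1)$. Linear feedback is thus not enough without some structure in the initial weights.

\subsection*{Spontaneous activity and disinhibition prepare the initial state}

Orthogonal weights with matching feedback need not be specified in advance. Sacramento et al.\ (2018a) let top-down synapses learn to reconstruct the lower area, and described a disinhibited mode in which these synapses drive it. We combine the two in an idealized linear developmental stage. During white spontaneous activity of the lower area, the top-down weights $B$ learn to reconstruct it. At the same time the lateral weights $P$ onto VIP cells learn to predict the input through their fixed top-down weights $M$. During white spontaneous activity of the upper area, the lower area is disinhibited and $W$ follows a Hebbian rule with decay. The averaged dynamics are (Methods)
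\begin{equation}\label{eq:devel}
 \dot B=(I-BW)W^*,\qquad \dot W=B^*-W,\qquad \dot P=MW-P .
\end{equation}

\begin{proposition}\label{prop:devel}
Suppose that $B(0)=0$ and that $W(0)$ is injective, which requires the upper area to be at least as large as the lower one. Then $(W,B,P)\to(O,O^*,MO)$, where $O$ is the isometry in the polar decomposition of $W(0)$.
\end{proposition}

Since $O^*O=I$, the limit is an initial state of the first kind listed above. It is reached without weight transport.

\section*{Discussion}

Dendritic error computation has seemed to require that each area contain an inhibitory replica of the next. We have shown that with linear feedback and suitable initial weights, the interneurons need to keep track only of what has been learned. Over a fixed horizon, a fixed number of them can do so for any number of pyramidal cells, and the number of lateral synapses grows linearly rather than quadratically with the width.

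The result has clear limits. The constant that our proof gives grows at least exponentially with the horizon, and rapidly with depth. It does not yield realistic cell counts or a guarantee for lifelong learning. Learning rates are matched exactly, somata are instantaneous and noiseless, interneurons are linear, and synaptic weights may take either sign. Theorem~\ref{thm:lower} concerns the instantaneous apical signal in circuits whose lateral input passes through interneurons. It does not exclude useful learning from inaccurate signals.

\paragraph{Experimental predictions}
The mechanism differs from the one-to-one circuit in ways that could be tested.

(1) \emph{Feedback synapses linearize firing.} The effect of a feedback axon should be close to linear in the presynaptic membrane potential. Short-term depression could provide such a transformation (Pfister et al., 2010; Senn et al., 2024).

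(2) \emph{Interneurons preserve similarity.} Individual SST cells need not resemble any cell in the next area. As a population they should reproduce the similarities between local pyramidal activity patterns, and what they learn should reside in their output synapses.

(3) \emph{Plasticity is balanced across areas.} Blocking inhibitory plasticity in the lower area should produce an apical offset that grows as the upper area learns (Eq.~\ref{eq:three}). Blocking plasticity in the upper area should make the distal error signal to a sustained stimulus fade, although the behavioural error remains.

\paragraph{Comparison to previous approaches}
The compartments and the basal and inhibitory rules come from Sacramento et al.\ (2018a,b), who built on Urbanczik and Senn (2014) and Vogels et al.\ (2011). The parameters of their continuous-time learning simulations already match the effective rates of lateral and forward plasticity. We take instantaneous somata from Haider et al.\ (2021). Feedback that is linear in the potential, gating of the apical signal by the slope of the transfer function, and dense top-down input to interneurons all appear in Senn et al.\ (2024). Related circuits also rely on inhibition that reproduces the input it cancels (Meulemans et al., 2022; Mikulasch et al., 2022; reviewed by von H\"unerbein et al., 2026). We know of no earlier guarantee for a circuit of this kind with a width-independent number of interneurons.

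Other models avoid the cancellation of a forward copy by carrying errors in bursts (Payeur et al., 2021; Greedy et al., 2022) or in a separate stream, which can self-assemble (Liao et al., 2026). Theorem~\ref{thm:lower} does not apply to them. Ahmad et al.\ (2020) used orthogonal weights to equate layerwise inversion with backprop. Their equivalence needs orthogonality throughout learning, whereas our interneurons compensate for its loss.

Our VIP pathway is a randomly projected form of the Kolen--Pollack rule (Kolen and Pollack, 1994; Akrout et al., 2019). The closest work on narrow feedback is by Hanut and Kadmon (2025), who assume an explicit error pathway. They found in simulations that learned low-rank feedback can train wide nonlinear networks, and showed in linear networks that a fixed low-rank projection can have spurious stationary points. This is consistent with Theorem~\ref{thm:main}, in which the horizon and the accuracy are fixed before the rank is chosen. The observation that gradient dynamics depend on inner products, which random projections preserve, has also been used in machine learning (Park et al., 2023). What our proof adds is control of a nonlinear closed loop in which the projected vectors themselves depend on the projection.

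\section*{Methods}

\textbf{Notation.} On the activity space of a population of $n$ cells we use $\ip{a}{b}=n^{-1}\sum_ia_ib_i$ and $|a|^2=\ip{a}{a}$. Adjoints, the operator norm $\|\cdot\|$ and the Hilbert--Schmidt norm $\|\cdot\|_\HS$ refer to these inner products. The matrix $a\otimes b$ has entries $a_ib_j/n$, where $n$ is the dimension of $b$, and $\|a\otimes b\|_\HS=|a||b|$. A standard Gaussian vector $g$ is one for which $\ip{g}{v}\sim\mathcal N(0,|v|^2)$ for all $v$. The Gaussian width of a bounded set $V$ is taken to be
\[
 \gamma(V)=\Bigl(\E\sup_{v\in V}\ip{g}{v}^2\Bigr)^{1/2}.
\]

\medskip\noindent
\textbf{Neuron and network model.} The transfer function $\phi$ acts componentwise and satisfies $|\phi(0)|\le1$, $|\phi'|\le1$ and $|\phi''|\le1$. The soft rectifier, the logistic function and $\tanh$ all qualify. Given the input $r_0=x$, the basal potentials, somatic potentials and hidden rates are
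\begin{equation}\label{eq:soma}
 v_k=W_kr_{k-1},\qquad u_k=v_k+\beta c_k\quad(1\le k\le N),\qquad r_k=\phi(u_k)\quad(1\le k<N).
\end{equation}
In hidden area $k$ the SST and VIP activities, measured from baseline, are
\begin{equation}\label{eq:intn}
 z_k=\Omega_kr_k,\qquad e_k=M_ku_{k+1}-P_kr_k .
\end{equation}
The fixed matrices $\Omega_k$ and $M_k$ have $m$ rows and independent centred Gaussian entries of variances $1/n_k$ and $1/n_{k+1}$. They constitute the random wiring. The distal and proximal apical potentials are
\begin{equation}\label{eq:apic}
 b_k=B_ku_{k+1}-\Gamma_kr_k-Q_kz_k,\qquad a_k=b_k+R_ke_k,
\end{equation}
where $B_k$ and the diagonal matrix $\Gamma_k$ are fixed. Let $S$ clip each component to $[-A,A]$, and put $F(u,a)=\phi'(u)\odot S(a)$. The currents reaching the somata obey
\begin{equation}\label{eq:curr}
 \tau\dot c_k=-c_k+F(u_k,a_k/\beta)\quad(k<N),\qquad \tau\dot c_N=-c_N+S(y-u_N),
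\end{equation}
where $y$ is the target.

\medskip\noindent
\textbf{Synaptic plasticity.} Four rules run concurrently and without interruption:
\begin{equation}\label{eq:plast}
 \beta\dot W_k=(u_k-v_k)\otimes r_{k-1},\quad
 \beta\dot P_k=e_k\otimes r_k,\quad
 \beta\dot Q_k=b_k\otimes z_k,\quad
 \beta\dot R_k=r_k\otimes e_k .
\end{equation}
Each multiplies a quantity of the postsynaptic cell by the presynaptic activity. The common factor $\beta$ expresses the matching of learning rates. The initial state is
\begin{equation}\label{eq:init}
 W_k=W_k^0,\qquad c_k=0,\qquad Q_k=R_k=0,\qquad P_k=M_kW^0_{k+1},\qquad B_kW^0_{k+1}=\Gamma_k .
\end{equation}
The matrices $W_k^0$ and $B_k$ have norm at most $L$ and are chosen independently of the wiring.

\medskip\noindent
\textbf{Tasks.} The interval $[0,T)$ is divided into $J$ half-open presentations. A task assigns to each of them a constant input and target with $|x|,|y|\le1$. For a family $\mathcal T$ of tasks with common presentation times, fixed independently of the wiring, $w$ is the smallest number $\ge1$ that bounds the widths of $\{x(t):(x,y)\in\mathcal T\}$ and $\{y(t):(x,y)\in\mathcal T\}$ at every $t$. Since $\E\exp(\ip{g}{v}^2/4)\le\sqrt2$ for $|v|\le1$, Jensen's inequality gives $\gamma^2\le4\log(2p)$ for any set of $p$ such vectors.

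\medskip\noindent
\textbf{Reference learning rule.} For weights $W=(W_k)$, let $\bar u_k$ and $\bar r_k$ be the feedforward activities, obtained from Eq.~\ref{eq:soma} with all $c_k=0$. With $G_k=B_k+(W_{k+1}-W^0_{k+1})^*$, define
\begin{equation}\label{eq:ref}
 d_N=S(y-\bar u_N),\qquad d_k=F(\bar u_k,G_kd_{k+1}),\qquad \dot W_k=d_k\otimes\bar r_{k-1}.
\end{equation}
The solution that starts at $W^0$ is $W^{\rm ref}$. If $B_k=(W^0_{k+1})^*$ and no component is clipped, Eq.~\ref{eq:ref} is gradient descent on $\frac12|y-\bar u_N|^2$ in the Hilbert--Schmidt metric.

\medskip\noindent
\textbf{Developmental stage.} When the lower area is active we take $\E[r\otimes r]=I$ and $u=Wr$, with the rules $\dot B=(r-Bu)\otimes u$ and $\dot P=(Mu-Pr)\otimes r$. When the upper area is active we take $\E[u\otimes u]=I$ and $r=Bu$, with the rule $\dot W=u\otimes r-W$. Eq.~\ref{eq:devel} collects the expected changes.

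\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Ahmad N, van Gerven M, Ambrogioni L (2020) GAIT-prop: a biologically plausible learning rule derived from backpropagation of error. NeurIPS 33.

Akrout M, Wilson C, Humphreys PC, Lillicrap T, Tweed D (2019) Deep learning without weight transport. arXiv:1904.05391.

Bartlett PL, Mendelson S (2002) Rademacher and Gaussian complexities: risk bounds and structural results. J Mach Learn Res 3:463--482.

Fino E, Yuste R (2011) Dense inhibitory connectivity in neocortex. Neuron 69:1188--1203.

Greedy W, Zhu HW, Pemberton J, Mellor J, Costa RP (2022) Single-phase deep learning in cortico-cortical networks. arXiv:2206.11769.

Haider P et al.\ (2021) Latent equilibrium: a unified learning theory for arbitrarily fast computation with arbitrarily slow neurons. NeurIPS 34.

Hanut M, Kadmon J (2025) Training large neural networks with low-dimensional error feedback. arXiv:2502.20580.

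Hassibi B, Sayed AH, Kailath T (1996) $H^\infty$ optimality of the LMS algorithm. IEEE Trans Signal Process 44:267--280.

Higham NJ (1986) Computing the polar decomposition---with applications. SIAM J Sci Stat Comput 7:1160--1174.

Johnson WB, Lindenstrauss J (1984) Extensions of Lipschitz mappings into a Hilbert space. Contemp Math 26:189--206.

Kolen JF, Pollack JB (1994) Backpropagation without weight transport. Proc IEEE Int Conf Neural Networks.

Liao Q, Ziyin L, Gan Y, Cheung B, Harnett M, Poggio T (2026) How biological synapses self-assemble gradient learning. Proc Natl Acad Sci USA; arXiv:2412.20018.

Liaw C, Mehrabian A, Plan Y, Vershynin R (2017) A simple tool for bounding the deviation of random matrices on geometric sets. Geometric Aspects of Functional Analysis, Lecture Notes in Math 2169.

Max K et al.\ (2024) Learning efficient backprojections across cortical hierarchies in real time. Nat Mach Intell 6; arXiv:2212.10249.

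Meulemans A et al.\ (2022) The least-control principle for local learning at equilibrium. arXiv:2207.01332.

Mikulasch FA, Rudelt L, Wibral M, Priesemann V (2022) Dendritic predictive coding: a theory of cortical computation with spiking neurons. arXiv:2205.05303.

Park SM, Georgiev K, Ilyas A, Leclerc G, Madry A (2023) TRAK: attributing model behavior at scale. arXiv:2303.14186.

Payeur A, Guerguiev J, Zenke F, Richards BA, Naud R (2021) Burst-dependent synaptic plasticity can coordinate learning in hierarchical circuits. Nat Neurosci 24:1010--1019.

Pfister JP, Dayan P, Lengyel M (2010) Synapses with short-term plasticity are optimal estimators of presynaptic membrane potentials. Nat Neurosci 13:1271--1275.

Rubio de Francia JL (1984) Factorization theory and $A_p$ weights. Amer J Math 106:533--547.

Rumelhart DE, Hinton GE, Williams RJ (1986) Learning representations by back-propagating errors. Nature 323:533--536.

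Sacramento J, Costa RP, Bengio Y, Senn W (2018a) Dendritic error backpropagation in deep cortical microcircuits. arXiv:1801.00062.

Sacramento J, Costa RP, Bengio Y, Senn W (2018b) Dendritic cortical microcircuits approximate the backpropagation algorithm. NeurIPS 31; arXiv:1810.11393.

Senn W, Dold D et al.\ (2024) A neuronal least-action principle for real-time learning in cortical circuits. eLife 12:RP89674.

Tremblay R, Lee S, Rudy B (2016) GABAergic interneurons in the neocortex: from cellular properties to circuits. Neuron 91:260--292.

Urbanczik R, Senn W (2014) Learning by the dendritic prediction of somatic spiking. Neuron 81:521--528.

Vershynin R (2018) High-Dimensional Probability. Cambridge University Press.

Vogels TP, Sprekeler H, Zenke F, Clopath C, Gerstner W (2011) Inhibitory plasticity balances excitation and inhibition in sensory pathways and memory networks. Science 334:1569--1573.

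von H\"unerbein B, Benitez F et al.\ (2026) Dendritic structure enables powerful plasticity. arXiv:2608.23251.

Whittington JCR, Bogacz R (2019) Theories of error back-propagation in the brain. Trends Cogn Sci 23:235--250.

Yang G, Hu EJ (2021) Tensor programs IV: feature learning in infinite-width neural networks. ICML.

\endgroup

\newpage
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

\section*{Supplementary information}

\subsection*{Supplementary analysis}

We prove Theorem~\ref{thm:main} in six steps and then turn to the remaining statements. Throughout that proof, $C$ denotes constants that depend only on $N,T,A,L$ and may change from line to line. We assume $\beta\le1$ and put
\[
 \rho=\Bigl(\frac{w^2+\log(1/\delta)}{m}\Bigr)^{1/2}\le\beta^2,\qquad \kappa(t)=\tau^{-1}e^{-t/\tau}\quad(t\ge0).
\]
Convolutions are causal and start at time $0$. The symbol $\|\cdot\|_p$ denotes the $L^p$ norm in the time variables, over $[0,t_0)$ for a signal and over $\{0\le s\le t<t_0\}$ for a kernel, where $t_0\le T$ is clear from the context.

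We use three standard facts about Gaussian vectors (see Vershynin, 2018, for the first and third).
\begin{itemize}
\item \emph{Sudakov--Fernique inequality.} If $\Psi$ is an $\ell$-Lipschitz map between Euclidean spaces, then $\E\sup_{v\in V}\ip{g}{\Psi(v)}\le\ell\,\E\sup_{v\in V}\ip{g}{v}$.
\item \emph{Gaussian Poincar\'e inequality.} A $D$-Lipschitz function of $g$ has variance at most $D^2$.
\item \emph{Matrix deviation inequality} (Liaw et al., 2017). Let $Kv=(\ip{g_i}{v})_{i\le m}$ with independent standard Gaussian vectors $g_i$, and let $\dev(V)=\sup_{v\in V}\bigl||Kv|-|v|\bigr|$. There is an absolute constant $C_0$ such that for every bounded $V$ and $\lambda\ge0$,
\begin{equation}\label{eq:mdi}
 \Pr\Bigl[\sqrt m\,\dev(V)>C_0\bigl(\gamma(V)+\lambda\sup_{v\in V}|v|\bigr)\Bigr]\le2e^{-\lambda^2}.
\end{equation}
\end{itemize}
Each $\Omega_k$ and $M_k$ has the law of such a $K$.

\medskip\noindent
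\textbf{Bounds that hold for every wiring.} By Eq.~\ref{eq:curr}, every component of $c_k$ stays in $[-A,A]$. Since $\dot W_k=c_k\otimes r_{k-1}$,
\[
 \|W_k-W^0_k\|_\HS\le AT\sup_t|r_{k-1}|,\qquad |u_k|\le\|W_k\||r_{k-1}|+A,\qquad |r_k|\le1+|u_k| .
\]
Induction from $|r_0|\le1$ gives
\begin{equation}\label{eq:apriori}
 |c_k|,\ |u_k|,\ |r_k|,\ \|W_k-W_k^0\|_\HS,\ \|\dot W_k\|_\HS,\ \|G_k\|\ \le C .
\end{equation}
The same argument bounds the reference trajectory. The circuit equations are locally Lipschitz on each presentation. Given the bounded signals above, $P_k$ and $Q_k$ obey linear equations, and $R_k$ is an integral of $r_k\otimes e_k$. The solution therefore exists and is unique up to time $T$. We also record that $|F|\le A$ and
\begin{equation}\label{eq:Flip}
 |F(u,a)-F(u',a')|\le A|u-u'|+|a-a'| .
\end{equation}

\medskip\noindent
\textbf{The apical error as a sum over past activity.} Fix a hidden area $k$. Write $r=r_k$, $c=c_{k+1}$ and $W=W_{k+1}$, and omit the index $k$ elsewhere. The two interneuron populations distort inner products by
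\[
 \Delta(t,s)=\ip{r(t)}{r(s)}-\ip{z(t)}{z(s)},\qquad
 \alpha'(t,s)=\ip{Mc(t)}{Mc(s)}-\ip{c(t)}{c(s)} .
\]

\begin{lemma}\label{lem:junction}
There is a bounded scalar kernel $\alpha$ such that $a/\beta=Gc+\xi$, where
\begin{equation}\label{eq:xi}
 \xi(t)=\int_0^t\bigl[\alpha(t,s)\,Bc(s)+\alpha'(t,s)\,r(s)\bigr]\,ds .
\end{equation}
For every $t_0\le T$,
\begin{equation}\label{eq:alpha}
 \|\alpha\|_2\le\beta^{-1}\|\Delta\|_2,\qquad
 \|\alpha\|_4\le C\beta^{-3/2}\bigl(1+\|z\|_4\bigr)\|\Delta\|_4 .
\end{equation}
\end{lemma}

\begin{proof}
Let $D=MW-P$. Then $e=\beta Mc+Dr$, and Eq.~\ref{eq:plast} gives $\beta\dot D=-(Dr)\otimes r$. Since $D(0)=0$, we have $D\equiv0$ and $e=\beta Mc$. Integrating the rule for $R$,
\begin{equation}\label{eq:vip}
 \frac{R(t)e(t)}{\beta}=\int_0^t\ip{Mc(s)}{Mc(t)}\,r(s)\,ds=(W-W^0)^*c(t)+\int_0^t\alpha'(t,s)\,r(s)\,ds .
\end{equation}
Next let $\zeta=b/\beta-Bc$. Eqs.~\ref{eq:three} and \ref{eq:inh}, with $BW^0=\Gamma$, give
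\begin{equation}\label{eq:volt}
 \beta\zeta(t)=\int_0^t\Delta(t,s)\,Bc(s)\,ds-\int_0^t\ip{z(t)}{z(s)}\,\zeta(s)\,ds .
\end{equation}
For each $s$, define $\alpha(\cdot,s)$ on $[s,T)$ by the linear system
\[
 \beta\alpha(t,s)=\Delta(t,s)-\ip{z(t)}{q(t,s)},\qquad \partial_tq(t,s)=\alpha(t,s)z(t),\qquad q(s,s)=0 .
\]
By Fubini's theorem, $\int_0^t\alpha(t,s)Bc(s)\,ds$ solves Eq.~\ref{eq:volt}. A linear Volterra equation with bounded kernel has only one bounded solution, so this integral equals $\zeta(t)$. Adding Eq.~\ref{eq:vip} proves Eq.~\ref{eq:xi}.

The bounds follow from the energy inequality of the delta rule (cf.\ Hassibi et al., 1996). We have $\partial_t|q|^2=2\alpha\Delta-2\beta\alpha^2\le\Delta^2/\beta-\beta\alpha^2$, and hence
\[
 |q(t,s)|^2+\beta\int_s^t\alpha(t',s)^2\,dt'\le\frac1\beta\int_s^t\Delta(t',s)^2\,dt' .
\]
Integrating over $s$ gives the first bound in Eq.~\ref{eq:alpha}. The estimate for $q$ also gives
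\[
 |\alpha(t,s)|\le\beta^{-1}|\Delta(t,s)|+\beta^{-3/2}|z(t)|\Bigl(\int_s^{t_0}\Delta(t',s)^2\,dt'\Bigr)^{1/2}.
\]
By the Cauchy--Schwarz inequality, the last term has $L^4$ norm at most $\beta^{-3/2}T^{1/4}\|z\|_4\|\Delta\|_4$.
\end{proof}

The bound for a single pair of areas quoted in the Results follows at once. The product $\ip{g}{v}\ip{g}{v'}$ has mean $\ip{v}{v'}$ and variance at most $2|v|^2|v'|^2$. If $r$ and $c$ do not depend on the wiring and $|r|,|c|,\|B\|\le1$, then $\E\|\Delta\|_2^2$ and $\E\|\alpha'\|_2^2$ are at most $T^2/m$, so that
\begin{equation}\label{eq:open}
 \frac1T\,\E\|\xi\|_2^2\le2\E\|\alpha\|_2^2+2\E\|\alpha'\|_2^2\le\frac{4T^2}{\beta^2m}.
\end{equation}

\medskip\noindent
\textbf{The activity that learning can reach has bounded width.} We first need rules for computing with widths. They are weighted forms of the usual rules for Gaussian complexities (Bartlett and Mendelson, 2002).

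\begin{lemma}\label{lem:calc}
(a) $\gamma(V+V')\le\gamma(V)+\gamma(V')$, and $\gamma(HV)\le\|H\|\gamma(V)$ for every linear map $H$.

(b) Let $\Psi$ be $\ell$-Lipschitz, and let $(v_i,\lambda_i)$ be any family with $\lambda_i\ge1$ and $|\Psi(v_i)|\le D$. Then
\[
 \gamma\bigl(\{\Psi(v_i)/\lambda_i\}\bigr)\le4\ell\,\gamma\bigl(\{v_i/\lambda_i\}\bigr)+3D .
\]
\end{lemma}

\begin{proof}
(a) The first claim is the triangle inequality. For the second, $\|H\|$ times a standard Gaussian vector has the law of $H^*g$ plus an independent centred Gaussian vector, and Jensen's inequality applies.

(b) Put $\gamma_0=\gamma(\{v_i/\lambda_i\})$ and $V_j=\{v_i:2^j\le\lambda_i<2^{j+1}\}$ for $j\ge0$, ignoring empty sets. Then $\gamma(V_j)\le2^{j+1}\gamma_0$. Let $Z_j=\sup_{v\in V_j}|\ip{g}{\Psi(v)}|$. For any fixed $v_0\in V_j$,
\[
 Z_j\le|\ip{g}{\Psi(v_0)}|+\sup_{v,v'\in V_j}\ip{g}{\Psi(v)-\Psi(v')} .
\]
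The Sudakov--Fernique inequality gives $\E Z_j\le D+2\ell\gamma(V_j)$, and the Poincar\'e inequality gives $\operatorname{Var}Z_j\le D^2$. Therefore
\[
 \sup_j2^{-j}Z_j\le D+4\ell\gamma_0+\Bigl(\sum_j4^{-j}(Z_j-\E Z_j)^2\Bigr)^{1/2},
\]
and the last term has root mean square at most $2D$.
\end{proof}

We now replace the interneurons by arbitrary kernels. A fixed number of interneurons will be inaccurate on a few stimuli, so we bound the kernels in an integrated sense, through a weight $\Lambda(t)$ that may occasionally be large.

An \emph{admissible trajectory} on $[0,t_0)$, with $t_0\le T$, consists of a task in $\mathcal T$, measurable kernels $\alpha_k,\alpha'_k$, signals $W_k,u_k,r_k,c_k,\xi_k$ and a function $\Lambda\ge1$, subject to three conditions.
\begin{enumerate}
\item Eqs.~\ref{eq:soma} and \ref{eq:curr} hold, with $a_k/\beta$ replaced by $\tilde a_k=G_kc_{k+1}+\xi_k$ and with $\xi_k$ given by Eq.~\ref{eq:xi}. Moreover $\dot W_k=c_k\otimes r_{k-1}$, $W_k(0)=W_k^0$ and $c_k(0)=0$.
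\item The signals and $\Lambda$ are continuous within each presentation.
\item For all $k$ and $t<t_0$,
\begin{equation}\label{eq:gauge}
 \|\alpha_k(t,\cdot)\|_{L^4(0,t)},\ \|\alpha_k'(t,\cdot)\|_{L^4(0,t)}\le\Lambda(t),\qquad
 \kappa*\Lambda^2\le2\Lambda^2,\qquad \|\Lambda\|_4^4\le4(T+1).
\end{equation}
\end{enumerate}
The collection of admissible trajectories does not depend on the wiring, and all of them satisfy Eq.~\ref{eq:apriori}. For any signal $f$, set
\[
 Z_f(t)=\sup\frac{|\ip{g}{f(t)}|}{\Lambda(t)},\qquad \gamma_f(t)=\bigl(\E Z_f(t)^2\bigr)^{1/2},
\]
where the supremum runs over the admissible trajectories with $t_0>t$. Within each presentation $Z_f$ is lower semicontinuous in $(t,g)$, so it is measurable.

\begin{lemma}\label{lem:width}
If $\beta\le1/C$, then $\gamma_{r_k}(t)\le Cw$ and $\gamma_{c_k}(t)\le Cw$ for all $k$ and all $t<T$.
\end{lemma}

\begin{proof}
Let $U(t)$ be the supremum of $\gamma_{u_k}(s)$ and $\gamma_{r_k}(s)$ over $k$ and $s\le t$. Let $V_k(t)=\sup_{s\le t}\gamma_{c_k}(s)$ and $V=\max_kV_k$. These functions are nondecreasing, and they are finite by Eq.~\ref{eq:apriori}. Since $\Lambda\ge1$, we have $\gamma_x,\gamma_y\le w$.

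Suppose that a scalar function $\chi$, which may depend on the trajectory, satisfies $\|\chi\|_{L^4(0,t)}\le C\Lambda(t)$. H\"older's inequality with exponents $4,4,2$ gives
\begin{equation}\label{eq:holder}
 \frac1{\Lambda(t)}\Bigl|\Bigl\langle g,\int_0^t\chi(s)f(s)\,ds\Bigr\rangle\Bigr|
 \le\frac1{\Lambda(t)}\int_0^t|\chi|\,\Lambda\,Z_f\,ds\le C\Bigl(\int_0^tZ_f^2\,ds\Bigr)^{1/2}.
\end{equation}
The right-hand side does not depend on the trajectory. The set of such normalized integrals thus has width at most $C(\int_0^t\gamma_f^2)^{1/2}$.

\emph{Bottom-up pass.} We have
\[
 u_k(t)=W^0_kr_{k-1}(t)+\int_0^t\ip{r_{k-1}(s)}{r_{k-1}(t)}\,c_k(s)\,ds+\beta c_k(t).
\]
Lemma~\ref{lem:calc}(a) and Eq.~\ref{eq:holder} give $\gamma_{u_k}(t)\le L\gamma_{r_{k-1}}(t)+C(\int_0^tV^2)^{1/2}+\beta V(t)$. Lemma~\ref{lem:calc}(b) gives $\gamma_{r_k}\le4\gamma_{u_k}+C$. By induction on $k$,
\begin{equation}\label{eq:up}
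 U(t)\le C\Bigl[w+\Bigl(\int_0^tV^2\Bigr)^{1/2}+\beta V(t)\Bigr].
\end{equation}

\emph{Top-down pass.} We have
\[
 \tilde a_k(t)=B_kc_{k+1}(t)+B_k\!\int_0^t\!\alpha_k(t,s)\,c_{k+1}(s)\,ds
 +\int_0^t\!\bigl[\alpha_k'(t,s)+\ip{c_{k+1}(s)}{c_{k+1}(t)}\bigr]r_k(s)\,ds,
\]
so that $\gamma_{\tilde a_k}(t)\le C(V_{k+1}(t)+U(t))$. Let $f_k=F(u_k,\tilde a_k)$ for $k<N$ and $f_N=S(y-u_N)$. We apply Lemma~\ref{lem:calc}(b) to the pair $(u_k,\tilde a_k)$, using Eq.~\ref{eq:Flip}, and to $y-u_N$. This gives
\[
 \gamma_{f_k}(t)\le C\bigl(1+U(t)+V_{k+1}(t)\bigr),\qquad \gamma_{f_N}(t)\le C\bigl(w+U(t)\bigr).
\]
Since $c_k=\kappa*f_k$, the Cauchy--Schwarz inequality and Eq.~\ref{eq:gauge} yield
\[
 \ip{g}{c_k(t)}^2\le(\kappa*\Lambda^2)(t)\,(\kappa*Z_{f_k}^2)(t)\le2\Lambda(t)^2(\kappa*Z_{f_k}^2)(t).
\]
Hence $V_k(t)\le\sqrt2\sup_{s\le t}\gamma_{f_k}(s)$, whatever the value of $\tau$. Downward induction gives $V\le C(w+U)$.

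Insert Eq.~\ref{eq:up} into this inequality. For small enough $\beta$ the term $C\beta V(t)$ can be absorbed on the left, which leaves $V(t)^2\le Cw^2+C\int_0^tV^2$. Gr\"onwall's inequality gives $V\le Cw$, and Eq.~\ref{eq:up} then gives $U\le Cw$.
\end{proof}

\medskip\noindent
\textbf{Random wiring is accurate on all admissible trajectories.}

\begin{lemma}\label{lem:wiring}
Let $\beta\le1/C$. With probability at least $1-\delta$, every admissible trajectory and every pair $(K,f)=(\Omega_k,r_k)$ or $(M_k,c_{k+1})$ satisfy
\[
 \bigl\|\ip{Kf(t)}{Kf(s)}-\ip{f(t)}{f(s)}\bigr\|_4\le C\rho,\qquad \|Kf\|_4\le C .
\]
\end{lemma}

\begin{proof}
Fix a pair. For $j\ge1$, let $\mathcal A_j(t)$ consist of $0$ and of the vectors $\pm f(t)$ from admissible trajectories with $t_0>t$ and $\Lambda(t)<2^j$. By Eq.~\ref{eq:apriori} and Lemma~\ref{lem:width}, the deterministic set $\mathcal A_j(t)+\mathcal A_j(s)$ has radius at most $C$ and width at most $Cw2^j$. Define
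\[
 \Xi(t,s)=\sup_{j\ge1}\Bigl(\sqrt m\,\dev\bigl(\mathcal A_j(t)+\mathcal A_j(s)\bigr)-C_1w2^j\Bigr)_+ ,
\]
which is again measurable by lower semicontinuity. Apply Eq.~\ref{eq:mdi} with $\lambda+2^j$ in place of $\lambda$. For a large enough constant $C_1$,
\[
 \Pr[\Xi(t,s)>C\lambda]\le\sum_{j\ge1}2e^{-\lambda^2-4^j}\le e^{-\lambda^2}.
\]
Thus $\E\,\Xi(t,s)^p\le(C\sqrt p)^p$ for $p\ge4$. By Jensen's inequality, a bound of the same form holds for the $p$th moments of the $L^4$ norms of $\Xi$ on $[0,T)^2$ and of $t\mapsto\Xi(t,t)$ on $[0,T)$. There are fewer than $4N$ such norms over all pairs. Markov's inequality with $p=4+\log(4N/\delta)$ shows that, with probability at least $1-\delta$, they are all at most $C(1+\log(1/\delta))^{1/2}$. We work on this event.

Given an admissible trajectory, set
\[
 \eta(t,s)=m^{-1/2}\bigl[2C_1w\bigl(\Lambda(t)+\Lambda(s)\bigr)+\Xi(t,s)\bigr].
\]
By Eq.~\ref{eq:gauge}, both $\eta$ and its diagonal $t\mapsto\eta(t,t)$ have $L^4$ norm at most $C\rho$. Choosing $j$ with $2^{j-1}\le\max(\Lambda(t),\Lambda(s))<2^j$ shows that $K$ changes the norms of $f(t)$, $f(s)$ and $f(t)\pm f(s)$ by at most $\eta(t,s)$. In particular $|Kf(t)|\le C+\eta(t,t)$, which proves the second claim because $\rho\le1$.

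If $\eta(t,s)\le1$, the polarization identity bounds the distortion of the inner product by $C\eta(t,s)$. If $\eta(t,s)>1$, we use the bound $C(1+\eta(t,t))(1+\eta(s,s))$, which always holds. In either case the distortion is at most
\[
 C\bigl[\eta(t,s)+\eta(t,t)+\eta(s,s)+\eta(t,t)\eta(s,s)\bigr],
\]
whose $L^4$ norm is at most $C(\rho+\rho^2)\le C\rho$.
\end{proof}

\medskip\noindent
\textbf{The circuit is itself admissible.} Fix a wiring for which Lemma~\ref{lem:wiring} holds, and any task in $\mathcal T$. Let $\alpha_k,\alpha_k'$ be the kernels that Lemma~\ref{lem:junction} assigns to the actual circuit, and put
\[
 \Phi(t_0)^4=\sum_k\bigl(\|\alpha_k\|_4^4+\|\alpha'_k\|_4^4\bigr),
\]
with the norms taken up to time $t_0$. The kernels are bounded, so $\Phi$ is continuous and $\Phi(0)=0$.

Suppose that $\Phi(t_0)\le1$. We construct a weight by the iteration of Rubio de Francia (1984). On $[0,t_0)$ let
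\[
 \lambda(t)^4=1+\sum_k\int_0^t\bigl(\alpha_k(t,s)^4+\alpha'_k(t,s)^4\bigr)ds,\qquad
 \Lambda^2=\lambda^2+\sum_{j\ge1}2^{-j}\,\kappa^{*j}*\lambda^2 ,
\]
where $\kappa^{*j}$ is the $j$-fold convolution. The function $\lambda$ is bounded and continuous within presentations. The series converges uniformly, so $\Lambda$ has the same properties. We have $\Lambda\ge\lambda\ge1$ and $\kappa*\Lambda^2=2(\Lambda^2-\lambda^2)$. Young's inequality gives $\|\Lambda^2\|_2\le2\|\lambda^2\|_2\le2\sqrt{T+1}$. Hence Eq.~\ref{eq:gauge} holds, and the circuit is admissible on $[0,t_0)$.

Lemmas~\ref{lem:wiring} and \ref{lem:junction} now imply
\[
 \Phi(t_0)\le C\beta^{-3/2}\rho\le C\beta^{1/2}\le\tfrac12
\]
for small enough $\beta$. So $\Phi$ takes no value in $(\frac12,1]$, and by continuity $\Phi(T)\le\frac12$. The circuit is therefore admissible on $[0,T)$. By Eqs.~\ref{eq:xi} and \ref{eq:alpha},
\[
 \|\xi_k\|_2\le C\bigl(\|\alpha_k\|_2+\|\alpha_k'\|_2\bigr)\le C\rho/\beta\le C\beta .
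\]
This proves part (i) of Theorem~\ref{thm:main}.

\medskip\noindent
\textbf{Learning follows the reference trajectory.} Consider the weights satisfying $\|W_k-W^0_k\|_\HS\le C$ for all $k$, a set that contains both trajectories. On this set $\bar u_k$, $\bar r_k$ and $d_k$ are bounded by $C$ and are $C$-Lipschitz in $W$ for the Hilbert--Schmidt norm, uniformly in the stimulus. This follows by upward induction for the activities, and by downward induction with Eq.~\ref{eq:Flip} for the errors. Upward induction also gives $|u_k-\bar u_k|\le C\beta$ and $|r_k-\bar r_k|\le C\beta$ at the circuit's weights.

Evaluate $d_k$ along the circuit's trajectory and extend it by zero to negative times. It has at most $J$ jumps, each of size at most $2A$, and it is $C$-Lipschitz in between. Its total variation is thus at most $CJ$. A delay by $s$ changes it by at most $CJs$ in $L^1$, and $\kappa$ has mean $\tau$, so $\|\kappa*d_k-d_k\|_1\le C\tau J$. With $c_k=\kappa*f_k$ as above,
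\[
 \|c_k-d_k\|_1\le\|f_k-d_k\|_1+C\tau J .
\]
In the output area $|f_N-d_N|\le C\beta$. In a hidden area, Eq.~\ref{eq:Flip} gives
\[
 |f_k-d_k|\le C\beta+C|c_{k+1}-d_{k+1}|+|\xi_k| .
\]
Part (ii) follows from part (i) by downward induction.

Finally, $\dot W_k=c_k\otimes r_{k-1}$ differs from the reference vector field $d_k\otimes\bar r_{k-1}$ by a term whose Hilbert--Schmidt norm has integral at most $C(\beta+\tau J)$. That vector field is $C$-Lipschitz in $W$. Gr\"onwall's inequality gives part (iii) and completes the proof of Theorem~\ref{thm:main}. \qed

\medskip\noindent
\textbf{A case in which errors are never clipped.} Suppose that $W_N^0=0$, that $|\phi|\le1$, that the target components lie in $[-1,1]$, and that the rows of each $B_k$ have absolute sums at most $L$. Let $|\cdot|_\infty$ denote the largest absolute component. Along the reference trajectory, $\bar u_N(t)=\int_0^t\ip{\bar r_{N-1}(s)}{\bar r_{N-1}(t)}d_N(s)\,ds$. Hence
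\[
 |y-\bar u_N|_\infty(t)\le1+\int_0^t|y-\bar u_N|_\infty\,ds,
\]
and $|y-\bar u_N|_\infty\le A_N:=e^T$. If $|d_{k+1}|_\infty\le A_{k+1}$ at all times, then
\[
 G_kd_{k+1}(t)=B_kd_{k+1}(t)+\int_0^t\ip{d_{k+1}(s)}{d_{k+1}(t)}\,\bar r_k(s)\,ds
\]
has components bounded by $A_k:=LA_{k+1}+TA_{k+1}^2$, and so has $d_k$. These bounds do not involve $A$. With $A=\max_kA_k$, no argument of $S$ in Eq.~\ref{eq:ref} is ever clipped.

\medskip\noindent
\textbf{Lower bound for nonlinear feedback.} We prove Theorem~\ref{thm:lower}(a), and may assume $\sigma>0$. The ratio $\mathcal E$ does not depend on normalization, so here and in the next proof we use the ordinary Euclidean norm $\|\cdot\|$ for vectors and the Frobenius norm $\|\cdot\|_\Fr$ for matrices. Let $\Pi$ be the orthogonal projector onto the complement of the range of $Q$. It has rank at least $n-m$, and $\|a-\beta d\|\ge\|Y\|$, where
\[
 Y=\Pi\bigl(B\psi(u)-\Gamma(r)-\beta d\bigr).
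\]
The interneuron activities have dropped out. The vector $v=Wr$ has independent standard normal components. We bound $\E\|Y\|^2$ from below by projecting the components of $Y$ onto two mutually orthogonal subspaces of $L^2$.

The first subspace consists of the functions $\sum_jc_jf_j(r)$, and the coefficient of $c_j$ in the projection is $\E[c_jY\mid r]$. Put $\mu(t)=\E[c_1\psi(t+\beta c_1)]$. Since $\psi$ is $1$-Lipschitz, $|\mu|\le\beta$. The coefficient is the $j$th column of $\mu(v_j)\Pi B-\beta h(v_j)\Pi W^{\!\top}$. All $v_j$ have the same law, so the projection has mean square
\begin{equation}\label{eq:proj1}
 \E\bigl\|\mu(v_1)\Pi B-\beta h(v_1)\Pi W^{\!\top}\bigr\|_\Fr^2 .
\end{equation}

The second subspace consists of the functions of $r$ alone that are orthogonal to all additive functions $\sum_if_i(r_i)$. Let $\chi(t)=\E\psi(t+\beta c_1)$, so that $\E[Y\mid r]=\Pi(B\chi(v)-\Gamma(r))$. The projection removes $\Gamma(r)$ and leaves $\Pi B\tilde\chi$, where $\tilde\chi_j$ is $\chi(v_j)$ minus its best additive approximation. Expand $\chi=\sum_p\chi_pH_p$ in orthonormal Hermite polynomials, so that $\sigma^2=\sum_{p\ge2}\chi_p^2$. Since $\E[H_p(v_j)H_q(r_i)]=\delta_{pq}W_{ji}^p$, the covariance of $\tilde\chi$ is
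\[
 \Sigma=\sigma^2I-\Theta,\qquad \Theta=\sum_{p\ge2}\chi_p^2\,W^{\circ p}(W^{\circ p})^{\!\top},
\]
where $W^{\circ p}$ is the entrywise power. The matrix $\Theta$ is positive semidefinite, and $\Tr\Theta\le\sigma^2\nu$ because $|W_{ji}|\le1$. At most $2\nu$ of its eigenvalues exceed $\sigma^2/2$. As $\Sigma\succeq0$, it follows that $\Sigma\succeq\frac12\sigma^2\Pi'$ for an orthogonal projector $\Pi'$ of rank at least $n-2\nu$. The second projection thus has mean square at least $\frac12\sigma^2\|\Pi B\Pi'\|_\Fr^2$.

Put $X=\Pi B\Pi'$ and $X_0=\Pi W^{\!\top}\Pi'$. Multiplying by $\Pi'$ on the right can only decrease Eq.~\ref{eq:proj1}. Therefore
\[
 \E\|Y\|^2\ge\E\Bigl[\|\mu(v_1)X-\beta h(v_1)X_0\|_\Fr^2+\tfrac12\sigma^2\|X\|_\Fr^2\Bigr]
 \ge\E\Bigl[\frac{\sigma^2\beta^2h(v_1)^2}{\sigma^2+2\mu(v_1)^2}\Bigr]\|X_0\|_\Fr^2 ,
\]
where the last step minimizes over $X$ for each value of $v_1$. The matrix $X_0$ is isometric on a subspace of dimension at least $n-m-2\nu$, so $\|X_0\|_\Fr^2\ge n-m-2\nu$. Using $\mu^2\le\beta^2$ and dividing by $\beta^2\E\|d\|^2=\beta^2n\,\E h(v_1)^2$ proves the claim. \qed

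\medskip\noindent
\textbf{Lower bound for generic weights.} We prove Theorem~\ref{thm:lower}(b). Define $\Pi$ and $Y$ as above, and let $\bar\Gamma$ be the diagonal matrix with entries $\E[r_i\Gamma_i(r_i)]$. Projection onto the linear functions of $c$ and $r$ gives
\[
 \E\|Y\|^2\ge\beta^2\|\Pi(B-W^{\!\top})\|_\Fr^2+\|\Pi(BW-\bar\Gamma)\|_\Fr^2 .
\]
Since $W^{\!\top}W-\bar\Gamma=(BW-\bar\Gamma)-(B-W^{\!\top})W$, the Cauchy--Schwarz inequality yields
\[
 \|\Pi(W^{\!\top}W-\bar\Gamma)\|_\Fr^2\le(\beta^2+\|W\|^2)\,\beta^{-2}\E\|Y\|^2 .
\]
The matrix on the left differs from $W^{\!\top}W-\bar\Gamma$ by a matrix of rank at most $m$. By averaging over random index sets, there is a set $\mathcal I$ for which the block $\mathcal I\times\mathcal I^c$ of $W^{\!\top}W$ has squared Frobenius norm at least $\frac14\sum_{i\ne j}(W^{\!\top}W)^2_{ij}$. This block is unaffected by $\bar\Gamma$, and its singular values are at most $\|W\|^2$. By the Eckart--Young theorem, subtracting a matrix of rank at most $m$ lowers its squared Frobenius norm by at most $m\|W\|^4$. Division by $\E\|d\|^2=\|W\|_\Fr^2$ completes the proof. \qed

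\medskip\noindent
\textbf{Convergence of the developmental stage.} We prove Proposition~\ref{prop:devel}. Eq.~\ref{eq:devel} is a continuous relative of Newton's iteration for the polar factor (Higham, 1986). Write the singular value decomposition as $W(0)=\sum_i\mathsf w_i(0)\,p_i\otimes q_i$. By injectivity all $\mathsf w_i(0)$ are positive and the $q_i$ form a basis. Since $B(0)=0$, the solution has the form $W=\sum_i\mathsf w_i\,p_i\otimes q_i$ and $B=\sum_i\mathsf b_i\,q_i\otimes p_i$, where each pair obeys
\[
 \dot{\mathsf b}=(1-\mathsf b\mathsf w)\mathsf w,\qquad \dot{\mathsf w}=\mathsf b-\mathsf w .
\]
The quadrant $\mathsf b,\mathsf w\ge0$ is invariant, so $\mathsf w(t)\ge\mathsf w(0)e^{-t}>0$. Eliminating $\mathsf b$ gives $\ddot{\mathsf w}+(1+\mathsf w^2)\dot{\mathsf w}+\mathsf w^3-\mathsf w=0$. The energy $\frac12\dot{\mathsf w}^2+\frac14(\mathsf w^2-1)^2$ has derivative $-(1+\mathsf w^2)\dot{\mathsf w}^2$. The orbit is therefore bounded, and by LaSalle's principle it converges to one of the equilibria $(0,0)$ and $(1,1)$ in the quadrant.

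While $\mathsf w\le1$ we have $\frac{d}{dt}(\mathsf b+\mathsf w)=\mathsf b(1-\mathsf w^2)\ge0$. Since $\mathsf b+\mathsf w>0$, convergence to $(0,0)$ is impossible. Hence $W\to O=\sum_ip_i\otimes q_i$ and $B\to O^*$. The equation $\dot P=MW-P$ then gives $P\to MO$. \qed

\end{document}
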